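# Exact Verification of ReLU Neural Control Barrier Functions on a Minimal Set of Hinges

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural control barrier function (NCBF) certifies safety when some control policy keeps the state in its zero superlevel set. For ReLU networks, existing exact verifiers of controlled systems examine every linear piece of the boundary of this set and every intersection of pieces, or hinge. We prove that for a system with $m$ inputs it suffices to examine the outward-pointing pieces and hinges of codimension at most $m+1$, whatever the state dimension. For every network, we identify the unique smallest family that must be examined. When the inputs are bounded or the input matrix is constant, the resulting test is necessary and sufficient for the existence of a policy whose closed-loop trajectories exist and all stay in the set. Given the $N$ boundary regions of a network with $M$ neurons, it uses at most $N(M+2)^{m+1}$ programs, and it takes polynomial time for linear systems with fixed $m$. The exponent $O(m)$ is optimal under the Exponential Time Hypothesis. For unbounded inputs with a state-dependent input matrix, we show that the earlier conditions are insufficient, give an exact test for locally bounded policies, and prove that the problem for arbitrary policies is undecidable.

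## 1 Introduction

Control barrier functions reduce the safety of an autonomous system to the invariance of a set $\mathcal D=\{x:b(x)\ge0\}$ [2]. Taking $b$ to be a neural network allows $\mathcal D$ to have a complicated shape, but a trained network must be verified before it can be trusted [3].

Zhang, Wu, Vorobeychik and Clark [1] developed exact verification for ReLU networks. Their main theorem [1, Theorem 2] derives safety from a tangency test on every boundary activation region and on every intersection of such regions. The number of intersections can be exponential in the state dimension $n$ even when $\mathcal D$ is a single polytope. The program for an intersection also has one multiplier vector for each region that meets there.

In this paper, we show that the relevant parameter is the number $m$ of inputs. Any failure of tangency can be moved to a *critical cell*. When $\mathcal D$ is the closure of its interior, this is an outward-pointing boundary cell of codimension at most $m+1$. Our main result, Theorem 1, improves [1, Theorem 2] in three ways.

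- It tests only the critical cells, each with a single pair of multiplier vectors. No critical cell of any network can be omitted.
- It is an equivalence, and it produces a state feedback without assuming existence or uniqueness of closed-loop solutions. It also covers locally bounded policies in the case where the earlier theorem fails.
- For linear dynamics and fixed $m$, it decides invariance in time polynomial in $n$, the network size and the number of boundary regions.

Theorems 2 and 3 show that neither the order of the exponent nor the boundedness hypothesis can be improved.

**Related Work** The SEEV verifier [4] accelerates the enumeration in [1] and tries cheap sufficient tests first, but it still treats all boundary hinges. The closest result to ours is due to Ren, Xue, Wu and Xue [5]. They prove that for systems *without inputs*, under a regularity assumption on $b$, the $(n-1)$-dimensional boundary pieces suffice. This is the case $m=0$ of our reduction, which needs no regularity assumption. With inputs, those pieces do not suffice, as the example in [1, Section 3.2] shows. Sufficient conditions based on unions of invariant sets appear in [6, 7].

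For convex polytopes and discrete-time linear systems, controlled invariance can be checked at the vertices [8]. Villanueva and Houska [9] proved that this problem is coNP-complete when the polytope is given by inequalities. Our bound $m+1$ has a convex analogue in the classical fact that a facet of a projection along $m$ directions comes from a face of codimension at most $m+1$. Here the set is nonconvex and the directions vary with the state.

We use several established tools: the viability theorem [10], the normal-cone form of the tangency condition and aiming at nearest points [11, Chapter 4], and the semiflow selection theorem of Cardona and Kapitanski [12]. That barrier constraints can force unbounded feedback was studied in [13].

**Organization** Section 2 fixes the model and notation. Section 3 states the problem and the safety conditions. Section 4 gives the algorithm and the main theorem, and Section 5 gives the lower bounds. Section 6 concludes. The proofs are in the supplementary material.

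## 2 Model and Preliminaries

We first define invariance under a possibly discontinuous policy, and then describe the geometry of $\mathcal D$.

### 2.1 System Model and Safety Definition

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U=\{u\in\mathbb R^m:Au\le c\}.\tag{1}$$
Throughout, $f$ and $g$ are locally Lipschitz, $A$ has $p$ rows, and $\mathcal U\neq\emptyset$. We allow $m=0$.

A *policy* is any function $\mu:\mathbb R^n\to\mathcal U$. A *solution* is a locally absolutely continuous curve on an interval $[0,T)$ that satisfies (1) with $u=\mu(x)$ almost everywhere. It is *complete* if $T=\infty$ or $|x(t)|\to\infty$ as $t\uparrow T$.

**Definition 1.** A policy *renders $\mathcal D$ invariant* if a complete solution starts from every point of $\mathcal D$, and every solution that starts in $\mathcal D$ stays in $\mathcal D$.

The existence requirement prevents a discontinuous policy from being safe merely because it has no solutions. If $\mathcal D$ is bounded, these complete solutions are defined for all time.

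### 2.2 Neural Network Background and Notation

Let $b$ be a feedforward network of any depth, with $M$ neurons and activation $\sigma(t)=\max\{t,0\}$. Let $\mathcal D=\{b\ge0\}$. For a set $\mathbf S$ of neurons, let $P(\mathbf S)$ consist of the points of $\mathcal D$ at which the pre-activations are nonnegative on $\mathbf S$ and nonpositive elsewhere. By [1, Lemma 1], $P(\mathbf S)$ is a polyhedron defined by $M+1$ affine inequalities. On $P(\mathbf S)$, the affine functions in these inequalities agree with the pre-activations and with $b$.

A *cell* is a nonempty set consisting of all points of $\mathcal D$ at which the pre-activations and $b$ have prescribed signs in $\{-,0,+\}$; compare [14]. A cell that meets $P(\mathbf S)$ lies in it, and is obtained by specifying exactly which inequalities are tight. The cells are therefore the relative interiors of the nonempty faces of the polyhedra $P(\mathbf S)$.

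For a cell $F$, fix $x_F\in F$ and let $L_F=\operatorname{span}(F-x_F)$. The tangent cone of $\mathcal D$ at $x\in F$ is
$$\mathcal T_F=\bigcup_{P(\mathbf S)\supseteq F}\operatorname{cone}(P(\mathbf S)-x).$$
It does not depend on the choice of $x\in F$, and $\mathcal D$ coincides with $x+\mathcal T_F$ near $x$.

A cell $G$ *covers* $F$ if $F\subset\overline G$ and $\dim G=\dim F+1$. In that case put $e_G=x_G-x_F$. The tangent cone of a polyhedron along a face is generated by the faces one dimension higher, so
$$\operatorname{conv}\mathcal T_F=L_F+\operatorname{cone}\{e_G:G\text{ covers }F\}.\tag{2}$$
Define the inward normals and the strict inward normals by
$$\begin{aligned}\mathcal N_F&=\{\xi\in L_F^\perp:\xi^Te_G\ge0\text{ for all }G\text{ covering }F\},\\ \mathcal N_F^+&=\{\xi\in L_F^\perp:\xi^Te_G>0\text{ for all }G\text{ covering }F\}.\end{aligned}$$
By (2), for every $x\in F$,
$$\xi\in\mathcal N_F\iff x\text{ is a local minimizer of }z\mapsto\xi^Tz\text{ on }\mathcal D.\tag{3}$$

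Every convex polyhedron $\{x:\alpha_j(x)\ge0\ \forall j\}$ occurs as $\mathcal D=P(\emptyset)$ for the one-hidden-layer network $b=-\sum_j\sigma(-\alpha_j)$.

## 3 Problem Formulation and Safety Conditions

This section states the verification problem and reduces it to the critical cells.

### 3.1 Problem Formulation

**Problem 1** ([1]). Given (1), a ReLU network $b$ and a safe region $\mathcal C=\{h\ge0\}$, decide whether $\mathcal D\subseteq\mathcal C$ and some policy renders $\mathcal D$ invariant.

The inclusion holds exactly when $h\ge0$ on each $P(\mathbf S)$, and it does not involve the dynamics. Our results concern invariance.

### 3.2 Exact Conditions for Safety

The invariance tests of [1, 4] are the Farkas duals of the *tangency condition* at a point $x$ of a cell $F$:
$$f(x)+g(x)u\in\mathcal T_F\quad\text{for some }u\in\mathcal U.\tag{4}$$
Some further hypothesis is needed to pass from (4) to a policy.

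**Example 1.** Let $\mathcal U=\mathbb R$ and $b=\sigma(x_3+1)-1$, so that $\mathcal D=\{x_3\ge0\}$. Let
$$\dot x_1=1,\qquad\dot x_2=u,\qquad\dot x_3=x_1^2u-x_1.$$
Condition (4) holds everywhere: take $u=1/x_1$ if $x_1\ne0$, and $u=0$ otherwise. Yet under any policy, a solution from the origin satisfies
$$x_3(t)=\int_0^ts^2\dot x_2(s)\,ds-\frac{t^2}2\le t^2\Big(\int_0^t|\dot x_2|\,ds-\frac12\Big)<0$$
for small $t>0$. Thus [1, Theorem 2] fails for this system.

Call a nonempty polyhedron $\mathcal U'\subseteq\mathcal U$ *tame* if it is bounded or if $g$ is constant. Put
$$H_{\mathcal U'}(x,\xi)=\sup_{u\in\mathcal U'}\xi^T\big(f(x)+g(x)u\big).$$
For tame $\mathcal U'$ and fixed $\xi$, the set $\{x:H_{\mathcal U'}(x,\xi)<0\}$ is open. A *violation* in an open set $O$ is a pair $(x,\xi)$ such that $x\in O$ lies in a cell $F$, $\xi\in\mathcal N_F$, and $H_{\mathcal U'}(x,\xi)<0$.

The first lemma is a polyhedral form of the known equivalence between tangent and normal criteria [11].

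**Lemma 1.** *Let $\mathcal U'$ be tame and let $O$ be open. There is no violation in $O$ if and only if (4) holds with $u\in\mathcal U'$ at every point of $\mathcal D\cap O$.*

We now single out the cells on which violations must be sought.

**Definition 2.** The *order* of a cell is $\operatorname{ord}F=\dim\operatorname{span}\mathcal T_F-\dim F$. The cell is *critical* if $\mathcal N_F^+$ contains a nonzero vector and $\operatorname{ord}F\le m+1$.

By (3), critical cells lie in $\partial\mathcal D$. If $\mathcal D$ is the closure of its interior, the order is the codimension. For instance, the $n$-cube has $3^n-1$ boundary cells, of which only $2n^2$ are critical when $m=1$.

For networks with one hidden layer, the definition often takes a simple form. Suppose that near $F$ we have $b=t_0+\sum_{j\in J}\Omega_j\sigma(t_j)$, where $J$ is the set of neurons whose pre-activations $t_j$ vanish on $F$. Suppose also that the affine function $t_0$ vanishes on $F$, and that $t_0$ and the $t_j$ have independent gradients. In the coordinates $t$, the covering directions are $e_0$, $-e_j$ and $e_j-\Omega_je_0$. Hence $F$ is critical exactly when $|J|\le m$ and all the output weights $\Omega_j$, $j\in J$, are negative.

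The next lemma is the main step of the paper.

**Lemma 2.** *Let $\mathcal U'$ be tame and let $O$ be open. Among all violations in $O$, let $(x,\xi_0)$ be one whose cell $F$ has the largest dimension. Then $F$ is critical, and every $\xi\in L_F^\perp$ with $H_{\mathcal U'}(x,\xi)<0$ belongs to $\mathcal N_F^+$.*

This reduction depends on piecewise linearity. For $\dot s=-1$, $\dot x_1=x_2$, $\dot x_2=u\in[-1,1]$, consider the curved solid of all states that can be steered to the origin. Tangency fails only at the origin, which has codimension $3>m+1$.

To obtain a policy, we use the following statement.

**Lemma 3.** *Suppose that for every $r$ there is an $R$ such that (4) holds with $|u|\le R$ at all $x\in\mathcal D$ with $|x|<r$. Then a locally bounded Borel policy renders $\mathcal D$ invariant and has a complete solution from every point of $\mathbb R^n$.*

Continuity cannot be required. For $b=x_2+|x_1|$, $\dot x_1=u\in[-1,1]$ and $\dot x_2=-1$, condition (4) holds everywhere. A continuous policy rendering $\mathcal D$ invariant would have to equal $\operatorname{sign}x_1$ on the two boundary rays, which is impossible.

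Write $\mathcal U_R=\mathcal U\cap[-R,R]^m$.

**Proposition 1.** *(a) If $\mathcal U$ is bounded or $g$ is constant, the following are equivalent.*

1. *Some policy renders $\mathcal D$ invariant.*
2. *A locally bounded Borel policy renders $\mathcal D$ invariant.*
3. *Condition (4) holds at every point of $\mathcal D$.*
4. *Condition (4) holds on the critical cells.*
5. *For every critical cell $F$,*
$$H_{\mathcal U}(x,\xi)\ge0\qquad\text{for all }x\in\overline F,\ \xi\in\mathcal N_F.\tag{5}$$

*(b) For arbitrary $\mathcal U$ and $g$, a locally bounded policy renders $\mathcal D$ invariant if and only if the following holds. For every $r$ there is an $R$ with $\mathcal U_R\ne\emptyset$ such that (5) holds for all critical cells and $|x|<r$, with $\mathcal U_R$ in place of $\mathcal U$. The policy can then be taken to be Borel.*

No further cell can be discarded on the basis of $b$ and $m$.

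**Proposition 2.** *For every network $b$, every $m$ and every critical cell $F$, there is a system with $m$ inputs, smooth $f$, constant $g$ and a box $\mathcal U$ such that (4) holds on $\mathcal D\setminus F$, but no policy renders $\mathcal D$ invariant.*

## 4 Verification Algorithm

The algorithm has three steps. **(Step 1)** Obtain a list of $N$ activation sets whose polyhedra $P(\mathbf S)$ cover a neighborhood of $\{b=0\}$ in $\mathcal D$. The list of all activation regions meeting $\{b=0\}$, computed in [1], has this property, and we take this step as given. **(Step 2)** Enumerate the critical cells. **(Step 3)** Check (5) on each of them.

When we state running times, the data are rational and $\ell$ is their bit length, not counting the list.

### 4.1 Enumeration of Critical Cells

For each listed polyhedron and each choice of at most $m+1$ of its inequalities, make those inequalities tight. If the resulting face is nonempty, record its cell by a relative interior point, its sign vector and its affine hull.

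Call a recorded cell $F$ a *candidate* if $b=0$ on $F$ and $\dim P-\dim F\le m+1$ for every listed $P\supseteq F$. Test Definition 2 on each candidate, using the recorded cells that cover it.

**Lemma 4.** *This procedure returns exactly the critical cells. There are at most $N(M+2)^{m+1}$ of them, and the running time is $N^2\ell^{O(m+1)}$.*

### 4.2 Verifying Safety of Each Critical Cell

By linear programming duality, (5) holds if and only if the following program has nonnegative value:
$$\begin{array}{ll}\inf_{x,\xi,\lambda}&\xi^Tf(x)+c^T\lambda\\ \text{s.t.}&x\in\overline F,\quad\xi\in\mathcal N_F,\quad\lambda\ge0,\quad A^T\lambda=g(x)^T\xi.\end{array}\tag{6}$$
The program has no strict inequalities. Its number of variables does not depend on how many regions meet at $F$.

If $g$ is constant, the multipliers can be eliminated. For each critical cell, write
$$L_F+g\,\mathcal U=\{z:\xi_i^Tz\le\beta_i\text{ for all }i\in I_F\}.$$

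**Lemma 5.** *Let $g$ be constant. Such a description exists with $|I_F|\le2n+(p+1)^m$ and can be computed in time $\ell^{O(m+1)}$. Condition (5) holds on all critical cells if and only if*
$$\xi_i^Tf(x)+\beta_i\ge0\quad\text{for all }x\in\overline F\tag{7}$$
*holds for every critical $F$ and every $i\in I_F$ with $\xi_i\in\mathcal N_F^+$.*

We can now state the main result.

**Theorem 1.** *Let $b$ be any ReLU network with $M$ neurons, and let the list of Step 1 have $N$ members.*

*(a) Suppose that $\mathcal U$ is bounded or $g$ is constant. Some policy renders $\mathcal D$ invariant if and only if (6) has nonnegative value on each of the at most $N(M+2)^{m+1}$ critical cells. The policy can be taken to be Borel and locally bounded. Together with the inclusion $\mathcal D\subseteq\mathcal C$, this characterizes the positive instances of Problem 1.*

*(b) The critical cells form the unique smallest family of cells on which (4) guarantees such a policy for all $m$-input systems as in (a).*

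*(c) If $g$ is constant, invariance is equivalent to at most $N(M+2)^{m+1}\big(2n+(p+1)^m\big)$ scalar conditions (7). If $f$ is also affine, invariance is decidable in time $N^2\ell^{O(m+1)}$.*

*(d) For arbitrary $\mathcal U$ and $g$, the same cells determine, by Proposition 1(b), whether a locally bounded policy renders $\mathcal D$ invariant. This is decidable for polynomial $f,g$ and rational data.*

## 5 Limits of Exact Verification

We first show that the exponent in Theorem 1(c) has the right order. The reduction shares with [9] the use of a simplex of inputs and of state coordinates that act as parameters.

**Theorem 2.** *Deciding whether some policy renders $\mathcal D$ invariant is coW[1]-hard in the parameter $m$. Under the Exponential Time Hypothesis, it has no algorithm with running time $\psi(m)\ell^{o(m)}$ for any computable $\psi$. Both statements hold even if $N=1$, the network has one hidden layer, $\mathcal D$ is a polytope, the dynamics are linear and $\mathcal U$ is a simplex.*

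Example 1 shows that tangency is insufficient outside the hypothesis of Theorem 1(a). In fact, no other algorithm can replace it, so local boundedness cannot be dropped from Theorem 1(d).

**Theorem 3.** *For polynomial $f,g$, a polyhedral cone $\mathcal U$ and a one-hidden-layer network, all with integer coefficients, it is undecidable whether some policy renders $\mathcal D$ invariant. This remains true on instances that satisfy (4) at every point of $\mathcal D$.*

## 6 Conclusion

The hinges needed to verify a ReLU NCBF are determined by the network and the number of inputs. We identified them exactly, bounded their number, and proved matching limits on the running time and on the class of systems.

The number $N$ of boundary regions can still be exponential in the size of the network, and (6) remains a global optimization problem for nonlinear dynamics. The policy is obtained by a selection theorem and may be discontinuous. We have not evaluated the algorithm numerically.

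## References

[1] H. Zhang, J. Wu, Y. Vorobeychik, A. Clark. Exact verification of ReLU neural control barrier functions. NeurIPS, 2023.

[2] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, P. Tabuada. Control barrier functions: theory and applications. European Control Conference, 2019.

[3] C. Dawson, S. Gao, C. Fan. Safe control with learned certificates: a survey of neural Lyapunov, barrier, and contraction methods for robotics and control. IEEE Trans. Robotics, 2023.

[4] H. Zhang, Z. Qin, S. Gao, A. Clark. SEEV: synthesis with efficient exact verification for ReLU neural barrier functions. NeurIPS, 2024. arXiv:2410.20326.

[5] D. Ren, Y. Xue, T. Wu, B. Xue. Efficient verification and falsification of ReLU neural barrier certificates. AAAI, 2026. arXiv:2511.10015.

[6] P. Samanipour, H. A. Poonawala. ReLU barrier functions for nonlinear systems with constrained control: a union of invariant sets approach. arXiv:2603.15286, 2026.

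[7] C. Jiang, A. Clark. Verification framework for the union of control barrier functions. arXiv:2606.07892, 2026.

[8] P.-O. Gutman, M. Cwikel. Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states. IEEE Trans. Automatic Control 31, 1986.

[9] M. E. Villanueva, B. Houska. Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773, 2026.

[10] J.-P. Aubin. *Viability Theory*. Birkhäuser, 1991.

[11] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski. *Nonsmooth Analysis and Control Theory*. Springer, 1998.

[12] J. E. Cardona, L. Kapitanski. Semiflow selection and Markov selection theorems. Topol. Methods Nonlinear Anal., 2020. arXiv:1707.04778.

[13] M. Alyaseen, N. Atanasov, J. Cortés. Continuity and boundedness of minimum-norm CBF-safe controllers. IEEE Trans. Automatic Control, 2025.

[14] J. E. Grigsby, K. Lindsey. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. SIAM J. Appl. Algebra Geom. 6, 2022.

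[15] A. J. Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 1952.

[16] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[17] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[18] J. Chen, X. Huang, I. A. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. J. Comput. System Sci. 72, 2006.

[19] Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

## A Supplementary Material

The proofs follow the order of the statements. We write $H$ for $H_{\mathcal U'}$ when the input set is clear.

### A.1 Proof of Lemma 1

If (4) holds at $x\in F$ with $u\in\mathcal U'$, then $H(x,\xi)\ge0$ for all $\xi\in\mathcal N_F$, by (2).

Conversely, suppose that $x\in F\cap O$ and that the polyhedron $V=f(x)+g(x)\mathcal U'$ misses $\mathcal T_F$. The set $\mathcal T_F-V$ is a finite union of polyhedra, so it has a point of least norm. Write this point as $\xi=z-v\ne0$, with $z\in\mathcal T_F$ and $v\in V$.

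The point $v$ is the projection of $z$ onto the convex set $V$, so $\xi^Tv'\le\xi^Tv$ for all $v'\in V$. The point $z$ is nearest to $v$ on the ray $\mathbb R_+z\subseteq\mathcal T_F$, so $\xi^Tz=0$. Hence
$$H(x,\xi)=\xi^Tv=-|\xi|^2<0.$$

If $z'\in\mathcal T_F$ is close enough to $z$, the segment $[z,z']$ lies in $\mathcal T_F$. Differentiating the squared distance to $v$ along this segment gives $\xi^T(z'-z)\ge0$. Thus $z$ is a local minimizer of the linear function defined by $\xi$ on $\mathcal T_F$. By homogeneity, so is $\tau z$ for every $\tau>0$.

For small $\tau$, the point $x+\tau z$ is therefore a local minimizer on $\mathcal D$. It also lies in $O$, and $H(x+\tau z,\xi)<0$ by tameness. By (3), $(x+\tau z,\xi)$ is a violation. ∎

### A.2 Proof of Lemma 2

Let $W=\{\xi\in L_F^\perp:H(x,\xi)<0\}$. This set is convex, contains $\xi_0$, and does not contain $0$.

We first show that $W\cap\mathcal N_F=W\cap\mathcal N_F^+$. Suppose that $\xi\in W\cap\mathcal N_F$ and $\xi^Te_G=0$ for some $G$ covering $F$. For $0<\tau\le1$, the point $x_\tau=x+\tau(x_G-x)$ lies in $G$ and satisfies $\xi^Tx_\tau=\xi^Tx$. Since $x$ is a local minimizer in (3), so is $x_\tau$ for small $\tau$. For small $\tau$ we also have $x_\tau\in O$ and $H(x_\tau,\xi)<0$. This gives a violation on $G$, contradicting the maximality of $\dim F$.

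Now $\mathcal N_F$ is closed and $\mathcal N_F^+$ is open in $L_F^\perp$. Hence $W\cap\mathcal N_F^+$ is a nonempty subset of the connected set $W$ that is both open and closed in $W$. It follows that $W\subseteq\mathcal N_F^+$. In particular, $\mathcal N_F^+$ contains a nonzero vector.

It remains to bound the order. Let
$$Y=L_F+\mathbb Rf(x)+\operatorname{range}g(x),$$
and take $q\in Y^\perp$. For every real $t$ we have $H(x,\xi_0+tq)=H(x,\xi_0)$, so $\xi_0+tq\in W\subseteq\mathcal N_F$. For $z\in\mathcal T_F$, the inequality $(\xi_0+tq)^Tz\ge0$ then holds for all $t$, which forces $q^Tz=0$. Thus $\mathcal T_F\subseteq Y$, and
$$\operatorname{ord}F\le\dim Y-\dim L_F\le m+1.\qquad∎$$

### A.3 Proof of Lemma 3

We use two published results.

*Viability theorem* [10, Chapter 3]. Let a set-valued map $\Gamma$ on a Euclidean space have closed graph, nonempty convex values and linear growth. Locally uniform limits of solutions of $\dot w\in\Gamma(w)$ are solutions. If $\Gamma$ meets the contingent cone of a closed set at each point of that set, then from each such point some solution remains in the set for all $t\ge0$.

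*Semiflow selection* [12, Theorem 1]. For each $y\in\mathbb R^n$, let $\Sigma(y)$ be a nonempty compact subset of $C([0,\infty),\mathbb R^n)$ consisting of paths that start at $y$. Suppose that $\{y:\Sigma(y)\cap K\ne\emptyset\}$ is Borel for every closed $K$, and that the family is closed under time shifts and concatenation. Then there is a selection $\Phi(\cdot,y)\in\Sigma(y)$, Borel in $y$, with $\Phi(t+s,y)=\Phi(s,\Phi(t,y))$.

**A bounded differential inclusion.** We may assume that $\mathcal D\ne\emptyset$. Let $d$ be the distance to $\mathcal D$. Given $y\in\mathbb R^n$, choose a nearest point $x\in\mathcal D$, and note that $|x|\le2|y|+d(0)$. By the hypothesis and local Lipschitz continuity, there are continuous positive functions $\rho,\Lambda$ such that some $u$ satisfying (4) at $x$ has
$$|u|\le\rho(y),\qquad|v_y-v_x|\le\Lambda(y)d(y),$$
where $v_z=f(z)+g(z)u$. Since $x+\tau v_x\in\mathcal D$ for small $\tau>0$, we obtain $d(y+\tau v_y)\le(1+\tau\Lambda(y))d(y)$.

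Put $\theta=(1+|f|+\rho\|g\|+\Lambda)^{-1}$ and
$$\Gamma(y)=\{\theta(y)(f(y)+g(y)u):u\in\mathcal U,\ |u|\le\rho(y)\}.$$
This map has closed graph and nonempty convex values in the unit ball. For each $y$, some $v\in\Gamma(y)$ satisfies $d(y+\tau v)\le(1+\tau)d(y)$ for small $\tau>0$.

**A semiflow.** Apply the viability theorem to the map $(y,s)\mapsto\Gamma(y)\times\{s\}$ and the set $\{s\ge d(y)\}$. From every $y$ it gives a solution of $\dot w\in\Gamma(w)$ with $d(w(t))\le e^td(y)$. Restart this construction at the multiples of $2^{-k}$, and let $k\to\infty$ along a subsequence given by the Arzelà–Ascoli theorem. The limit is a solution along which $e^{-t}d(w(t))$ is nonincreasing.

Let $\Sigma(y)$ be the set of all solutions from $y$ with this monotonicity property. The family is closed under shifts, concatenation and locally uniform limits, and its paths are 1-Lipschitz. Hence each $\Sigma(y)$ is compact, and $\{y:\Sigma(y)\cap K\neq\emptyset\}$ is closed for closed $K$. Let $\Phi$ be a semiflow selection.

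**The policy.** The functions $q_k(y)=k(\Phi(1/k,y)-y)$ are Borel and bounded by $1$. The distance from a fixed vector $a$ to the set of cluster points of $(q_k(y))_k$ equals $\liminf_k|a-q_k(y)|$, which is Borel in $y$. The Kuratowski–Ryll-Nardzewski theorem therefore gives a cluster point $v(y)$ that is Borel in $y$.

Each $q_k(y)$ is an average of velocities in $\Gamma(y')$ with $|y'-y|\le1/k$. By upper semicontinuity and convexity, $v(y)\in\Gamma(y)$. Since $d$ is Lipschitz and $d(\Phi(1/k,y))\le e^{1/k}d(y)$, we also have
$$\liminf_{\tau\downarrow0}\frac{d(y+\tau v(y))-d(y)}\tau\le d(y).\tag{8}$$

Let $\mu(y)$ be the least-norm $u\in\mathcal U$ with $\theta(y)(f(y)+g(y)u)=v(y)$. Then $|\mu|\le\rho$. The minimizer over $\mathcal U$ of $|u|^2+k|\theta(f+gu)-v|^2$ depends continuously on $(y,v)$, and for $v=v(y)$ it converges to $\mu(y)$ as $k\to\infty$. Hence $\mu$ is Borel.

**Invariance and existence.** The closed loop is $\dot x=v(x)/\theta(x)$. Along any solution, (8) gives $\frac{d}{dt}d(x(t))\le d(x(t))/\theta(x(t))$ almost everywhere. By Gronwall's inequality, solutions that start in $\mathcal D$ stay in $\mathcal D$.

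Fix $y$ and let $w=\Phi(\cdot,y)$. The semigroup identity gives $q_k(w(\tau))=k(w(\tau+1/k)-w(\tau))$. Thus $\dot w=v(w)$ wherever $w$ is differentiable. Reparametrizing by $t(\tau)=\int_0^\tau\theta(w(s))\,ds$ gives a closed-loop solution on $[0,t(\infty))$. If $|w|$ does not tend to infinity, the 1-Lipschitz path $w$ spends infinite time in some ball, and then $t(\infty)=\infty$. The solution is therefore complete. ∎

### A.4 Proof of Proposition 1

Let $O$ be open and let $\mathcal U'$ be tame. We start with two observations.

First, if a policy renders $\mathcal D$ invariant and maps $O$ into $\mathcal U'$, then there is no violation in $O$. Indeed, let $(x_0,\xi)$ be one. A solution from $x_0$ satisfies $\xi^T\dot x(t)\le H(x(t),\xi)<0$ for almost all small $t$. Hence $\xi^Tx(t)<\xi^Tx_0$ for small $t>0$, contradicting (3).

Second, there is no violation in $O$ if and only if $H(x,\xi)\ge0$ for all critical $F$, all $x\in\overline F\cap O$ and all $\xi\in\mathcal N_F$. The "if" part is Lemma 2. For the converse, tameness lets us move a negative value from $\overline F\cap O$ to $F\cap O$.

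(a) The two observations give 1 ⇒ 5. The second observation and Lemma 1 give 5 ⇒ 3. The implications 3 ⇒ 4 and 2 ⇒ 1 are trivial. Under statement 4 there is no violation on a critical cell, hence none at all by Lemma 2, and statement 5 follows.

For 3 ⇒ 2 we check the hypothesis of Lemma 3. It is immediate if $\mathcal U$ is bounded. Suppose that $g$ is constant. Each $\mathcal T_F$ is a finite union of cones $\{z:Bz\ge0\}$, so (4) says that one of finitely many systems
$$Au\le c,\qquad-Bgu\le Bf(x)$$
is feasible. By Hoffman's bound [15], a feasible linear system has a solution whose norm is at most a constant times the norm of its right-hand side, where the constant depends only on the matrix. Thus (4) holds with $|u|\le C(1+|f(x)|)$.

(b) A locally bounded policy maps $O=\{|x|<r\}$ into some $\mathcal U_R$, so the two observations give necessity. Conversely, the second observation and Lemma 1, applied to each such pair $O,\mathcal U_R$, give the hypothesis of Lemma 3. ∎

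### A.5 Proof of Proposition 2

Fix a nonzero $\xi\in\mathcal N_F^+$. Let $Z=\operatorname{span}\mathcal T_F\cap L_F^\perp$, so that $\dim Z=\operatorname{ord}F\le m+1$.

If $Z\ne\{0\}$, some cell covers $F$, and so $\xi$ does not vanish on $Z$. Choose $a\in Z$ with $\xi^Ta=1$. If $Z=\{0\}$, put $a=\xi/|\xi|^2$. In both cases $\dim(Z\cap\xi^\perp)\le m$, and we let $g$ be an $n\times m$ matrix with range $Z\cap\xi^\perp$.

Take a ball about $x_F$ that meets only cells whose closures contain $F$. Let $\varphi:\mathbb R^n\to[0,1]$ be smooth and supported in this ball, with $\varphi(x_F)=1$. Put $f=-\varphi a$. For any input set, $H(x_F,\xi)=-1$, so no policy renders $\mathcal D$ invariant.

For each $G$ covering $F$, let $\hat e_G\in Z$ be the component of $e_G$ orthogonal to $L_F$, scaled so that $\xi^T\hat e_G=1$. Then $a-\hat e_G=gu_G$ for some $u_G$. Let $\mathcal U$ be a box containing $0$ and all the $u_G$.

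Let $x$ lie in a cell $F'\ne F$. If $\varphi(x)=0$, then $u=0$ satisfies (4). Otherwise $\overline F$ is a proper face of $\overline{F'}$, so $\overline{F'}$ contains a cell $G$ covering $F$. The input $u=\varphi(x)u_G\in\mathcal U$ gives
$$f(x)+gu=-\varphi(x)\hat e_G\in L_{F'}\subseteq\mathcal T_{F'}.\qquad∎$$

### A.6 Proof of Lemma 4

A face of codimension $j$ in a polyhedron is obtained by making $j$ of its inequalities tight. Hence every face of codimension at most $m+1$ in a listed polyhedron is recorded. The number of records is at most
$$N\sum_{j\le m+1}\binom{M+1}j\le N(M+2)^{m+1}.$$

A critical cell $F$ lies in $\partial\mathcal D\subseteq\{b=0\}$, and so it lies in a listed polyhedron. For every listed $P\supseteq F$ we have $\dim P-\dim F\le\operatorname{ord}F\le m+1$. Thus $F$ is recorded and is a candidate.

Now let $F$ be any candidate, and let $G$ cover $F$. Since $G$ has points arbitrarily near $x_F$, it meets a listed polyhedron $P$ and hence lies in $P$. Then $F\subseteq P$, so $\dim P-\dim G\le m$ and $G$ is recorded. Definition 2 is therefore tested with the full set of covering cells.

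A cell $G$ covers $F$ exactly when $\dim G=\dim F+1$ and the sign vector of $F$ is obtained from that of $G$ by replacing some entries with $0$. The covering relation is thus found by comparing pairs of records. The inequalities of $P(\mathbf S)$ have bit length polynomial in $\ell$. Relative interior points, affine hulls, orders, and the existence of a nonzero vector in $\mathcal N_F^+$ are computed in polynomial time by linear programming and linear algebra [16].

To bound the cost of the last test, note that $F$ has at most $N(M+2)^m$ covering cells. Once $\operatorname{ord}F\le m+1$ has been checked, the test is a linear system in at most $m+1$ variables. We may replace its strict inequalities by $\xi^Te_G\ge1$. Solve this system by the ellipsoid method, which needs only polynomially many scans of the constraints in $\ell$ [16]. If no cell covers $F$, the test is simply $\dim F<n$. The total time is $N^2\ell^{O(m+1)}$. ∎

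### A.7 Proof of Lemma 5

Let $\pi$ be the orthogonal projection onto $L_F^\perp$. Then $L_F+g\mathcal U=\pi^{-1}(\pi g\mathcal U)$. The affine hull of $\pi g\mathcal U$ needs at most $2n$ inequalities. Distinct facets of $\pi g\mathcal U$ are images of distinct faces of $\mathcal U$. There are at most $(p+1)^m$ nonempty faces of $\mathcal U$, because each is obtained by making at most $m$ inequalities tight.

To compute the facets, enumerate these faces and keep those whose images span a hyperplane of $\operatorname{aff}(\pi g\mathcal U)$. Then test by linear programming which of these hyperplanes are supporting. This takes time $\ell^{O(m+1)}$.

Each $\xi_i$ lies in $L_F^\perp$, and
$$H_{\mathcal U}(x,\xi_i)\le\xi_i^Tf(x)+\beta_i.\tag{9}$$
Hence (5) implies (7) whenever $\xi_i\in\mathcal N_F^+$.

Conversely, suppose that (5) fails on some critical cell. Then a violation exists. Choose $(x,\xi_0)$ and $F$ as in Lemma 2, with $O=\mathbb R^n$. Since $\xi_0\perp L_F$ and $H_{\mathcal U}(x,\xi_0)<0$, no velocity $f(x)+gu$ lies in $L_F$. Equivalently, $-f(x)\notin L_F+g\mathcal U$, so $\xi_i^Tf(x)+\beta_i<0$ for some $i\in I_F$. By (9) and Lemma 2, $\xi_i\in\mathcal N_F^+$. Thus (7) fails on the critical cell $F$. ∎

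### A.8 Proof of Theorem 1

Since $\mathcal U\ne\emptyset$, duality gives
$$H_{\mathcal U}(x,\xi)=\xi^Tf(x)+\inf\{c^T\lambda:\lambda\ge0,\ A^T\lambda=g(x)^T\xi\},$$
where $\inf\emptyset=+\infty$. Part (a) now follows from Proposition 1(a) and Lemma 4.

For (b), the critical cells suffice by Proposition 1(a). Every sufficient family contains each of them, by Proposition 2.

Part (c) follows from Proposition 1(a) and Lemmas 4 and 5, because (7) is a linear program when $f$ is affine.

For (d), apply Proposition 1(b). With polynomial rational data, its condition is a first-order sentence over the real field. It is therefore decidable by Tarski's theorem [17]. ∎

### A.9 Proof of Theorem 2

Deciding whether a graph on $\nu$ vertices has a $k$-clique is W[1]-hard. Under the Exponential Time Hypothesis it has no $\psi(k)\nu^{o(k)}$ algorithm [18].

Given a graph and $2\le k\le\nu$, introduce states $z_{ai},y_{ai}$ for $1\le a\le k$ and $1\le i\le\nu$. Let $\mathcal D$ be the polytope on which all states lie in $[0,1]$ and
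$$z_{ai}+z_{a'j}\ge1\quad\text{whenever }a\ne a'\text{ and }ij\text{ is not an edge, including }i=j.$$
Represent it as in Section 2.2, so that $N=1$. Take $m=k$, $\mathcal U=\{u\ge0:\sum_au_a=1\}$, and
$$\dot z_{ai}=0,\qquad\dot y_{ai}=z_{ai}-u_a-y_{ai}.$$
The instance has size polynomial in $\nu$.

Suppose that $i_1,\dots,i_k$ form a clique. Set $y=0$ and $z_{ai_a}=0$, and set all other coordinates of $z$ to $1$. This point lies in $\mathcal D$. Along every solution from it, $Y=\sum_ay_{ai_a}$ satisfies $\dot Y=-1-Y$ and $Y(0)=0$. The solution therefore leaves $\mathcal D$.

Suppose that there is no clique, and let $(z,y)\in\mathcal D$. For each $a$, choose $i_a$ minimizing $z_{ai}$. Some pair $i_a,i_{a'}$ with $a\ne a'$ is not an edge, so $\sum_az_{ai_a}\ge1$. Put $u_a=z_{ai_a}/\sum_{a'}z_{a'i_{a'}}$. Then $u\in\mathcal U$ and $u_a\le z_{ai}$ for all $i$. Hence $\dot y_{ai}\ge0$ where $y_{ai}=0$, and $\dot y_{ai}\le0$ where $y_{ai}=1$. Condition (4) holds, and Proposition 1(a) gives a policy.

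Thus $\mathcal D$ can be rendered invariant if and only if the graph has no $k$-clique. ∎

### A.10 Proof of Theorem 3

It is undecidable whether a polynomial $Q\in\mathbb Z[a_1,\dots,a_k]$, $k\ge1$, has an integer root [19].

Given $Q$, take real states $s,\eta,y_1,y_2,a_1,\dots,a_k$ and states $\zeta_0,\dots,\zeta_k\in\mathbb C=\mathbb R^2$. Put $a_0=1$. The inputs are $(v,\omega,w_1,\dots,w_k)$, subject to $0\le w_j\le\omega$. Define
$$E_0=Q(a)^2+\sum_{j=0}^k(|\zeta_j|^2-1)^2,\qquad E_j=(\operatorname{Im}\zeta_j)^2-a_j^2(\operatorname{Im}\zeta_0)^2\quad(1\le j\le k).$$
The dynamics are
$$\dot s=-v,\qquad\dot a=0,\qquad\dot\zeta_j=\mathrm i\,a_j\omega\zeta_j,\qquad\dot\eta=-\omega E_0-\sum_{j=1}^kw_jE_j,$$
$$\dot y_1=s(v-1),\qquad\dot y_2=s(s\omega-\eta).$$
Let $\mathcal D=\{s\ge0,\ 0\le\eta\le1,\ y_1=y_2=0\}$, represented as in Section 2.2. Condition (4) holds throughout $\mathcal D$. Where $s=0$, use the zero input. Where $s>0$, use $v=1$, $\omega=\eta/s$ and $w=0$.

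**If $Q$ has an integer root, no policy renders $\mathcal D$ invariant.** Start at such a root $a$, with $s=\eta=1$, $y=0$ and all $\zeta_j=1$. Suppose that a complete solution on $[0,T)$ stays in $\mathcal D$.

While $s>0$, the constraint $y=0$ forces $v=1$ and $\omega=\eta/s$ almost everywhere. On $[0,\min\{T,1\})$ we therefore have $s=1-t$ and $\zeta_j=e^{\mathrm ia_j\vartheta}$, where $\vartheta(t)=\int_0^t\omega$. Then $E_0=0$. Also $E_j\le0$, because $|\sin a_j\vartheta|\le|a_j||\sin\vartheta|$ for integer $a_j$. Hence $\dot\eta\ge0$, which forces $\eta=1$ and $\vartheta=-\log(1-t)$.

The solution is bounded on this interval, so completeness requires $T>1$. But $\zeta_0$ has no limit as $t\uparrow1$, a contradiction.

**If $Q$ has no integer root, some policy renders $\mathcal D$ invariant.** Use the zero input on $\{s\le0\}$. On $\{s>0\}$ put $v=1$ and $\omega=\sigma(\eta)/s$. Put $w_j=\omega$ if $E_j>0$, and $w_j=0$ otherwise. The closed loop is locally Lipschitz on $\{s>0\}$, where
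$$\dot\eta=-\omega E,\qquad E=E_0+\sum_{j=1}^k\sigma(E_j)\ge0.$$

Start in $\mathcal D$ with $s=s_0>0$. The solution is unique and bounded on $[0,s_0)$. It stays in $\mathcal D$ there, because $\eta$ is nonincreasing and nonnegative and $y=0$. Again $\zeta_j=\zeta_j(0)e^{\mathrm ia_j\vartheta}$. Let $\widehat E(\vartheta)$ be the value of $E$ along this rotation. Then
$$\int_0^{\vartheta(t)}\widehat E(\vartheta')\,d\vartheta'=\eta(0)-\eta(t)\le1.\tag{10}$$

The function $\widehat E$ is not identically zero. If it were, then $Q(a)=0$ and all $|\zeta_j|=1$, and each $\operatorname{Im}\zeta_j$ would vanish at every zero of $\operatorname{Im}\zeta_0$. Consecutive zeros of $\operatorname{Im}\zeta_0$ differ by $\pi$, so every $a_j$ would be an integer, contrary to assumption.

A continuous, nonnegative, almost periodic function that is not identically zero has positive mean. By (10), $\vartheta$ is therefore bounded, so $\omega$ is integrable on $[0,s_0)$. The solution extends absolutely continuously to time $s_0$, where it reaches $\mathcal D\cap\{s=0\}$.

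From a point with $s=0$, the only solution is the constant one. Indeed, $s$ is nonincreasing, $\dot s=0$ on $\{s\le0\}$, and the closed-loop field vanishes on $\{s=0\}$. Hence the policy renders $\mathcal D$ invariant. ∎
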